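# Multiclass Boosting through an Unknown Label Channel: An Impossibility Result and a Quasi-Polynomial Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-tolerant multiclass learners undo label noise by inverting the channel that maps true classes to observed labels. With two classes the channel can be guessed. With $K$ classes guessing takes exponential time, and existing estimators rely on anchor points, an accurate posterior, or a global optimum of a non-convex problem. We ask whether a booster can dispense with the channel at polynomial cost. In the statistical query model the answer is no, and the true cost is quasi-polynomial.

Suppose the weak-learning advantage, the channel's least singular value and the target error are all $1/\mathrm{poly}(K)$. A known channel then costs $\mathrm{poly}(K)$. An unknown one costs $\exp(\Omega(\log^2K))$, even if its Gram matrix is revealed. Conversely, $\exp(O(\log^3K))$ time suffices for every such channel, with no bound on the noise rate, no diagonal dominance and no anchor points. Both results treat the channel as an unknown encoding of the classes. As a consequence, linear classifiers with a margin, or under isotropic log-concave inputs, can be recovered in quasi-polynomial time from unlabeled datasets whose class proportions are unknown.

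## 1 Introduction

**Class-conditional label noise** replaces the class of an example by a draw from the corresponding row of a stochastic matrix $H$. When $H$ is known and well conditioned, inverting it turns noisy statistics into clean ones (Kearns, 1998; Louche and Ralaivola, 2015; Patrini et al., 2017). Often $H$ is unknown, and it need not be close to the identity. In **mutual contamination** and **latent label shift** (Katz-Samuels et al., 2019; Roberts et al., 2022), the "label" only records which unlabeled dataset an example came from. That literature shows when the classes are identifiable. It leaves a computational question open: if the classes are easy to learn when $H$ is known, are they still easy when it is not? To our knowledge, every bound that covers all invertible channels is exponential in $K$.

We start from an observation of Sezer (2026). A fitting rule that is linear in its targets commutes with every linear encoding of the classes, and its scores depend on the encoding only through a Gram matrix. A noise channel is such an encoding, chosen by nature, and we use this in both directions. §3 gives a condition on a predictor that can be enforced in label coordinates and then holds automatically in the unknown class coordinates. A polylogarithmic-degree version of it forces the predictor to be correct. §4 constructs encodings with one common Gram matrix that no polynomial-cost statistical query booster can tell apart. §5 specializes the upper bound to linear classifiers. The algorithm is the low-degree multicalibration procedure of Gopalan et al. (2022). What is new is its recovery guarantee and the lower bound (see Appendix A for related work).

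## 2 Preliminaries

An instance $x$ is drawn from an arbitrary distribution on a set $X$ and has class $f(x)\in[K]$. Write $\mathbb 1_c$ for the indicator of $f(x)=c$. The observed label $y\in[L]$ satisfies $\mathbb E[e_y\mid x]=h_{f(x)}$, where $h_c$ is row $c$ of a $K\times L$ stochastic matrix $H$. We assume only that the $K$-th singular value of $H$ is at least $\sigma>0$. Hence $K\le L$ and $\sigma\le1$. Classes of probability zero are deleted. The goal is a predictor $m$ with values in the probability simplex $\Delta_L$ and
$$\operatorname{err}(m):=\mathbb E\|m(x)-h_{f(x)}\|_2^2\le\varepsilon<1 .$$
The rows of $H$ are at least $\sqrt2\sigma$ apart, so a small error determines the classes up to renaming (§5).

Let $\mathcal F=-\mathcal F$ be a class of functions $X\to[-1,1]$. The classes are *$\gamma$-separated* if for all $c\ne j$ some $P_{cj}\in\operatorname{conv}\mathcal F$ is at least $\gamma$ on class $c$ and at most $-\gamma$ on class $j$. This is the margin form of the usual weak-learning assumption, imposed on each pair of classes.

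A *booster* knows $X,L,\sigma,\gamma,\varepsilon$ but not $\mathcal F$, $f$ or $H$. It submits queries $\varphi:X\times[L]\to[-1,1]$, adaptively, to two oracles with tolerance $\tau$:

- $\mathrm{STAT}(\varphi)$ returns $\mathbb E\,\varphi(x,y)$ to within $\tau$.
- $\mathrm{WEAK}(\varphi)$ returns some $g:X\to[-1,1]$ with $\mathbb E[g\varphi]\ge\sup_{P\in\mathcal F}\mathbb E[P\varphi]-\tau$.

A booster that makes $Q$ calls has *cost* $Q/\tau^2$.

## 3 The invariance theorem

Call $m$ *$(k,\delta)$-calibrated* for a set $\mathcal G$ of functions on $X$ if
$$\big|\mathbb E\big[G(x)\,\mu(m(x))\,(\mathbb 1[y=\ell]-m_\ell(x))\big]\big|\le\delta$$
for every $G\in\mathcal G$, every label $\ell$ and every monomial $\mu$ of degree at most $k$. This condition does not mention $H$.

For the analysis only, let $U$ be the pseudoinverse of $H$, with columns $u_c$, and put $q:=U^\top m$. Thus $q$ is the predictor expressed in class coordinates. Throughout, $\Lambda:=\log_2\frac{2L}{\sigma\varepsilon}$.

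**Theorem 1 (Encoding invariance and recovery).**

*(i) Let $m$ be $(k,\delta)$-calibrated for $\mathcal G$. Then for every $G\in\mathcal G$, every class $c$ and every monomial $\mu$ of degree at most $k$,*
$$\big|\mathbb E\big[G\,\mu(\sigma q)\,\sigma(\mathbb 1_c-q_c)\big]\big|\le\delta L^{(k+1)/2}.$$

*(ii) There are $k=O(\Lambda(\Lambda+\log\frac1\gamma))$ and $\delta=e^{-O(k\Lambda)}$, depending only on $L,\sigma,\gamma,\varepsilon$, with the following property. If the classes are $\gamma$-separated and $m$ is $(k,\delta)$-calibrated for $\mathcal F\cup\{1\}$, then $\operatorname{err}(m)\le\varepsilon$.*

**Corollary 2 (The channel need not be known).** *One booster attains $\operatorname{err}(m)\le\varepsilon$ on every $\gamma$-separated problem and every channel as in §2. Its cost and running time are*
$$\exp\big(O(\Lambda^2(\Lambda+\log\tfrac1\gamma))\big).$$

To see why (ii) should hold, fix two classes and write $P=P_{cj}$. By (i),
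$$\mathbb E\big[|P|\,(q_j\mathbb 1_c+q_c\mathbb 1_j)\big]=\mathbb E\big[Pq_j(\mathbb 1_c-q_c)\big]-\mathbb E\big[Pq_c(\mathbb 1_j-q_j)\big]\approx0 .$$
If $q$ were nonnegative, this would say that $m$ almost never confuses $c$ with $j$. But the booster cannot enforce nonnegativity, because it does not know the coordinates. Rare negative values can cancel the whole signal, and approximating a clipping function uniformly would need polynomial degree.

The proof instead reweights by a single monomial in $q_c$ and $q_j$. Log-convexity of moments supplies a monomial under which $|q_c|$ and $|q_j|$ concentrate. Calibration then makes negative signs exponentially rare. All proofs are in Appendix C.

## 4 Hidden rotations and the impossibility result

With a known channel there is no such difficulty. We record this standard fact for comparison.

**Proposition 3 (Known channels are cheap).** *A booster that is given $H$ attains $\operatorname{err}(m)\le\varepsilon$ on every $\gamma$-separated problem at cost $\mathrm{poly}(K/(\sigma\gamma\varepsilon))$.*

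Without $H$, the cancellation described in §3 can be made to occur against every booster.

**Theorem 4 (Unknown channels are not).** *There are absolute constants $c_0,\gamma_0>0$ with the following property. Let $K$ be a power of two, $2^{-\sqrt K}\le\gamma\le\gamma_0$, and*
$$Q/\tau^2\le K^{c_0\log(1/\gamma)}.$$
*Then there is a finite set $X$ on which every randomized booster making $Q$ calls of tolerance $\tau$ fails. Specifically, for some $\gamma$-separated problem with $L=K$ and $\sigma=1/K$, and some valid oracles, it outputs $m$ with $\operatorname{err}(m)\ge1/10$ with probability at least $0.9$. This holds even if the booster is told the distribution of $x$ and the Gram matrix $HH^\top$.*

Take $L=K$, $\sigma=\gamma=1/K$ and a constant $\varepsilon<1/10$. The optimal cost is then polynomial for a known channel, and between $\exp(\Omega(\log^2K))$ and $\exp(O(\log^3K))$ for an unknown one.

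In the hard family, a hidden permutation rotates the class encoding and the informative features together. The two rotations cancel in every low-degree statistic, so both oracles can answer without revealing the permutation.

## 5 Results for linear classifiers

**Setup.** For linear $\mathcal F$ both oracles can be implemented from samples, so no oracle assumption remains.

**Corollary 5 (Recovering the classes).** *In each of the following cases, an algorithm that sees only samples $(x,y)$ outputs, with probability at least $0.8$, a classifier that agrees with $f$ up to renaming on a $1-\varepsilon$ fraction of inputs.*

*(i) The distribution of $x$ is arbitrary on the unit ball of $\mathbb R^d$, and each pair of classes is separated with margin $\gamma$ by a unit vector. The sample size is $\exp(O(\Lambda^2(\Lambda+\log\frac1\gamma)))$, independently of $d$. The time is $d$ times a bound of the same form.*

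*(ii) The distribution of $x$ is isotropic log-concave and $f(x)=\arg\max_c\langle w_c,x\rangle$, with no margin assumption. The sample size and time are $\exp(O(\log^3\frac{2dL}{\sigma\varepsilon}))$.*

**Noisy labels.** Suppose $L=K$ and $H_{cc}\ge H_{cj}+\Delta$ for all $j\ne c$. Then no renaming is needed: by Markov's inequality, $\arg\max_\ell m_\ell(x)$ differs from $f(x)$ with probability at most $2\operatorname{err}(m)/\Delta^2$. The noise rate may be close to $1$.

**Unlabeled datasets.** Suppose $L$ datasets mix the same class-conditional distributions in unknown proportions. Pool them and let $y$ be the index of the dataset. Then $y$ is independent of $x$ given the class. Corollary 5 therefore recovers the classes whenever the resulting channel has rank $K$, with $\sigma$ its least singular value.

## 6 Conclusion

For statistical query boosting, the price of not knowing a well-conditioned label channel is quasi-polynomial. Polynomial degree is preserved by linear re-encoding, so calibration in label coordinates gives calibration in class coordinates. Nonnegativity is not preserved, and restoring it is what makes the cost super-polynomial.

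## Appendix A. Related work

**Target encodings.** Sezer (2026) proves that target-linear rules commute with class encodings and deduces that simplex targets predict exactly as one-hot targets do. Wang et al. (2021) prove the same equivalence for minimum-norm interpolation. Theorem 1(i) extends the commutation from linear fits to polynomial tests of the prediction, and is just as elementary. Our contributions are Theorem 1(ii) and Theorem 4.

**Known or guessable channels.** Kearns (1998) and Aslam and Decatur (1998) handle an unknown binary noise rate by search. Ralaivola et al. (2006) treat a constant number of rates. Kalai and Servedio (2005) and Long and Servedio (2005) boost under binary noise with branching programs, and we borrow their idea of balancing two classes before calling the weak learner. With $K$ classes, a grid over channels and a grid over vector-valued predictions both have exponential size. Proposition 3 combines statistical query boosting with the loss correction of Patrini et al. (2017).

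**Estimating the channel.** Existing approaches use anchor points (Patrini et al., 2017), determinant or volume objectives (Xu et al., 2019; Li et al., 2021), selective classification (de Juan et al., 2026), mixture-proportion estimation (Katz-Samuels et al., 2019), or a domain discriminator (Roberts et al., 2022). Their guarantees are about identifiability or statistical error. We know of no running-time bound subexponential in $K$ that follows from them in our setting. Corollary 2 computes the posterior that several of them take as given.

**Calibration.** Corollary 2 runs the algorithm of Gopalan et al. (2022), which builds on Hébert-Johnson et al. (2018). Agarwal et al. (2014) also refit labels on polynomials of earlier predictions. Globus-Harris et al. (2023) show that full multicalibration of a scalar predictor gives Bayes optimality under a weak-learning condition. The vector version of full multicalibration has exponentially many level sets. Gopalan et al. (2024) calibrate against Lipschitz functions of all projections at cost $K^{O(1/\alpha)}$ for accuracy $\alpha$, which is exponential at the inverse-polynomial accuracy needed here. Degrees that are polylogarithmic in the margin also arise, through rational approximation, in Klivans and Servedio (2008).

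**Robust multiclass learning.** Without a conditioning assumption, statistical query lower bounds hold even for a known channel (Diakonikolas et al., 2025a,b). Theorem 4 concerns channels that are easy once known. Agnostic learners for Gaussian inputs (Diakonikolas et al., 2025a, 2026) have error that grows with the noise rate, whereas Corollary 5 reaches any accuracy. Our lower bound uses the Fourier second-moment method of Blum et al. (1994) and moment matching in the style of Diakonikolas et al. (2017).

## Appendix B. Limitations

The exponents in the upper and lower bounds differ by a factor $\log K$. Theorem 4 applies to boosters that use only the two oracles, and its weak learner is improper. It does not exclude a polynomial-time algorithm designed specifically for linear classifiers, and we leave that question open. The oracle $\mathrm{WEAK}$ maximizes correlation with arbitrary targets, so it is stronger than a weak learner that works only on clean labels. This strengthens the lower bound but is a real assumption in Corollary 2. We have not optimized constants and make no claim of practicality.

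## Appendix C. Proofs

Since $HU=I_K$ and $\|U\|\le1/\sigma$, we have
$$\langle u_c,h_{f(x)}\rangle=\mathbb 1_c,\qquad \|\sigma u_c\|_2\le1,\qquad\|\sigma u_c\|_1\le\sqrt L,\qquad|\sigma q_c|\le1. \tag{1}$$

### C.1 Two lemmas

The first lemma drives the upper bound. For $0<\theta\le\frac12$ and $0<\gamma\le1$, let $t:=\lceil4\log_2\frac1\theta\rceil$. Let $w$ be the least positive multiple of $4$ with
$$\rho:=22\,(2/3)^{w/2}\le\gamma\theta^4/100 .$$
Put $k(\theta,\gamma):=(4t+1)w=O(\log\frac1\theta\,\log\frac1{\gamma\theta})$.

**Lemma 6 (Calibrated scores do not overlap).** *Let $a,b,P\in[-1,1]$ and $I,J\in[0,1]$ be random variables. Assume $IJ=0$ and $PI\ge0\ge PJ$, and assume $|P|\ge\gamma$ on the event $\{I>0,\ a\ge\theta^2/2\}$. With $k=k(\theta,\gamma)$, suppose*
$$|\mathbb E[G\,\mu(a,b)(I-a)]|\le\theta^k\quad\text{and}\quad|\mathbb E[G\,\mu(a,b)(J-b)]|\le\theta^k$$
*for $G\in\{1,P\}$ and all monomials $\mu$ of degree at most $k$. Then $\mathbb E|ab|\le\theta$.*

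*Proof.* Suppose $\mathbb E|ab|>\theta$, and write $\kappa=\log_2\frac1\theta$.

*Step 1 (choosing a monomial).* For integers $i,j\ge0$ let $F(i,j):=\log_2\mathbb E[a^{iw}b^{jw}]$. Since $w$ is even, $F$ is finite and nonincreasing in each index. By Cauchy–Schwarz it is convex in each index. For $i,j\le2t$ we have $a^{iw}b^{jw}\ge|ab|^{2tw}$, so Jensen's inequality gives
$$-2tw\kappa\le F(i,j)\le0. \tag{2}$$

Let $D(i,j):=F(i+1,j)-F(i,j)$. For $i\ge t$ and $j\le2t$, convexity and (2) give
$$0\ge D(i,j)\ge\frac{F(t,j)-F(0,j)}{t}\ge-2w\kappa. \tag{3}$$
The second differences $D(i,j)-D(i-1,j)$ are nonnegative. For fixed $j$, their sum over $t<i\le2t$ telescopes to at most $2w\kappa$. The same holds with the two indices exchanged.

On the grid $\{t+1,\dots,2t\}^2$, the sum of the two second differences therefore averages at most $4w\kappa/t\le w$. Fix a grid point $(i,j)$ at which both are at most $w$. Let $\tilde{\mathbb E}$ and $\tilde{\mathbb P}$ refer to the distribution reweighted in proportion to $a^{iw}b^{jw}$.

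This weight has degree at most $4tw$ and mean at least $\theta^{2tw}$. So for $G\in\{1,P\}$ and monomials $\mu$ of degree at most $w$,
$$|\tilde{\mathbb E}[G\mu\,(I-a)]|,\ |\tilde{\mathbb E}[G\mu\,(J-b)]|\ \le\ \theta^{k-2tw}\le\theta^{2w}\le\rho. \tag{4}$$

*Step 2 (magnitudes concentrate).* Put $a_0:=2^{(D(i,j)+D(i-1,j))/(2w)}$ and $A:=a/a_0$. By (3), $a_0\ge\theta^2$. We have $\tilde{\mathbb E}a^w=2^{D(i,j)}$ and $\tilde{\mathbb E}a^{-w}=2^{-D(i-1,j)}$. Hence
$$\tilde{\mathbb E}A^{w}=\tilde{\mathbb E}A^{-w}=2^{(D(i,j)-D(i-1,j))/2}\le2^{w/2}. \tag{5}$$
By Markov's inequality, $\tilde{\mathbb P}(|A|<\frac12)\le2^{-w/2}$.

*Step 3 (negative signs are rare).* The polynomial $(1-a/a_0)^{w/2}$ is nonnegative because $w/2$ is even. Its coefficients have absolute sum at most $(1+\theta^{-2})^{w/2}\le\theta^{-3w/2}$. Since $I\ge0$, (4) gives
$$\tilde{\mathbb E}[a(1-A)^{w/2}]\ge-\theta^{2w-3w/2}\ge-\theta^2 .$$
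Dividing by $a_0$ gives $\tilde{\mathbb E}[A(1-A)^{w/2}]\ge-1$.

The integrand $A(1-A)^{w/2}$ is at most $2$ for $0\le A\le2$, and at most $2^{1-w/2}A^w$ for $A>2$. By (5), its positive part has mean at most $4$. Its negative part therefore has mean at most $5$. For $A\le-\frac12$ the negative part is at least $\frac12(3/2)^{w/2}$. So
$$\tilde{\mathbb P}(A\le-\tfrac12)\le10\,(2/3)^{w/2}.$$

Together with Step 2, this gives $\tilde{\mathbb P}(A<\frac12)\le\rho/2$. The same argument applies to $b$, using $J\ge0$. The event $Z:=\{\min(a,b)<\theta^2/2\}$ thus has $\tilde{\mathbb P}(Z)\le\rho$.

*Step 4 (the separator is detected).* By (4), $\tilde{\mathbb E}I\ge\tilde{\mathbb E}a-\rho\ge\theta^2/2-3\rho$. Hence $\tilde{\mathbb E}[I\,\mathbb 1_{Z^c}]\ge\theta^2/2-4\rho\ge\theta^2/4$. Consider
$$R:=|P|\,(bI+aJ)=Pb\,(I-a)-Pa\,(J-b).$$
The first expression is at least $\gamma\theta^2I/2$ off $Z$ and at least $-1$ on $Z$. So $\tilde{\mathbb E}R\ge\gamma\theta^4/8-\rho$. The second expression and (4) give $\tilde{\mathbb E}R\le2\rho$. Thus $\gamma\theta^4/8\le3\rho$, contradicting the choice of $w$. ∎

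The second lemma drives the lower bound. For functions on a Boolean cube with the uniform measure, write $F\equiv_rF'$ if $F-F'$ is orthogonal to every polynomial of degree at most $r$.

**Lemma 7 (Moment matching).**

*(a) Let $r\ge4$ be an integer, $s=2048r$, and $\lambda(z)=\frac4s\sum_{i\le s}z_i$ on $\{\pm1\}^s$. There is $\tilde\lambda\equiv_r\lambda$ with $|\tilde\lambda|\le\frac12$.*

*(b) For every Hamming ball of radius $r$ in $\{\pm1\}^p$, there is $\zeta\equiv_r1$ supported on that ball with $|\zeta|\le4^p$.*

*Proof.* (a) Let $\lambda'=\lambda\,\mathbb 1[|\lambda|>\frac14]$. Hoeffding's inequality gives $\mathbb P(|\lambda|>\frac14)\le2e^{-s/512}$. Since $|\lambda|\le4$, this gives $\|\lambda'\|_2\le6e^{-2r}$. Every polynomial $\psi$ of degree at most $r$ on the cube satisfies $\|\psi\|_2\le e^r\|\psi\|_1$ (O'Donnell, 2014, Theorem 9.22). Therefore
$$|\mathbb E[\lambda\psi]|\le(\tfrac14+6e^{-r})\|\psi\|_1\le\tfrac12\|\psi\|_1 .$$
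By Hahn–Banach, this functional extends to all of $L^1$ with norm at most $\frac12$. Let $\tilde\lambda$ represent the extension.

(b) Identify each point with the set $S$ of coordinates where it differs from the centre of the ball. For $\psi$ of degree at most $r$, Möbius inversion gives
$$\psi(S)=\sum_{T\subseteq S,\ |T|\le r}\ \sum_{R\subseteq T}(-1)^{|T\setminus R|}\psi(R)=\sum_{|R|\le r}\nu(S,R)\,\psi(R),$$
where $|\nu(S,R)|\le2^p$. Put $\zeta(R):=\sum_S\nu(S,R)$ on the ball and $0$ elsewhere. Summing the display over $S$ shows that $\mathbb E[\zeta\psi]=\mathbb E\psi$. ∎

### C.2 Proof of Theorem 1

*(i)* By (1), the expectation equals $\mathbb E[G\,\mu(\sigma q)\,\langle\sigma u_c,e_y-m\rangle]$. Apart from $G$, this is a product of at most $k+1$ linear forms, each with coefficient $\ell_1$-norm at most $\sqrt L$. Expand the product and apply calibration to each term.

*(ii)* Set
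$$\theta:=\frac{(\sigma\varepsilon)^2}{9L^3},\qquad k:=k(\theta,\gamma),\qquad\delta:=\theta^kL^{-(k+1)/2}.$$
These have the stated orders. Calibration for $\mathcal F$ implies calibration for its convex hull.

*Overlap.* For $c\neq j$, apply Lemma 6 with $a=\sigma q_c$, $b=\sigma q_j$, $I=\sigma\mathbb 1_c$, $J=\sigma\mathbb 1_j$ and $P=P_{cj}$. Part (i) supplies its hypothesis, so
$$\sigma^2\,\mathbb E|q_cq_j|\le\theta. \tag{6}$$

*Error in class coordinates.* Since $\sum_j\mathbb 1_j=1$,
$$(\mathbb 1_c-q_c)^2=(1-q_c)(\mathbb 1_c-q_c)+\sum_{j\ne c}q_c(\mathbb 1_j-q_j)+\sum_{j\ne c}q_cq_j .$$
After expanding $1-q_c$, the right side has $2K$ terms. By (i) with $G=1$ and by (6), each has mean at most $\theta/\sigma^2$. Hence $\mathbb E|\mathbb 1_c-q_c|\le\sqrt{2L\theta}/\sigma$.

*Error in label coordinates.* The matrix $\Pi:=UH$ is an orthogonal projector, and $\Pi m=\sum_cq_ch_c$. Write
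$$\operatorname{err}(m)=\mathbb E\langle h_f-\Pi m,\ h_f-m\rangle+\mathbb E\langle(\Pi-I_L)m,\ h_f-m\rangle .$$
We have $\|h_f-\Pi m\|_2\le\sum_c|\mathbb 1_c-q_c|$ and $\|h_f-m\|_2\le\sqrt2$. So the first term is at most $2L^{3/2}\sqrt\theta/\sigma$. The entries of $\Pi-I_L$ lie in $[-1,1]$, so degree-one calibration bounds the second term by $L^2\delta\le\theta$. The total is at most $3L^{3/2}\sqrt\theta/\sigma=\varepsilon$. ∎

The last two paragraphs use only (6) and calibration for the constant function. We reuse them in C.6.

### C.3 Proof of Corollary 2

Take $k,\delta$ from Theorem 1(ii) and let $\tau=\delta/4$. Start from the uniform predictor $m$ and repeat the following pass.

1. For each monomial $\mu$ of degree at most $k$ and each label $\ell$, form $\varphi=\mu(m(x))(\mathbb 1[y=\ell]-m_\ell(x))$. Call $\mathrm{STAT}(g\varphi)$ for each $g\in\{\mathrm{WEAK}(\varphi),1,-1\}$.
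2. If some answer is at least $2\tau$, replace $m(x)$ by the Euclidean projection of $m(x)+\tau g(x)\mu(m(x))e_\ell$ onto $\Delta_L$, and begin a new pass.
3. Otherwise output $m$.

When an update occurs, $\mathbb E[g\varphi]\ge\tau$. Projection does not increase the distance to $h_{f(x)}\in\Delta_L$, so $\operatorname{err}(m)$ falls by at least $2\tau\,\mathbb E[g\varphi]-\tau^2\ge\tau^2$. The initial error is at most $1$, so there are at most $\tau^{-2}$ updates.

At termination $\mathbb E[g\varphi]<3\tau$ for every tested $g$ and $\varphi$. Since $\mathcal F=-\mathcal F$, the guarantee of $\mathrm{WEAK}$ shows that $m$ is $(k,4\tau)$-calibrated for $\mathcal F\cup\{1\}$. Theorem 1(ii) now applies.

Each pass makes at most $4L(L+1)^k$ calls, and $m$ is evaluated by replaying the updates. The cost and the time are therefore $e^{O(k\Lambda)}$. ∎

### C.4 Proof of Proposition 3

Let $\beta=\varepsilon/(2K^2)$, $\tau=\sigma\gamma\beta/4$ and $S(v)=1/(1+e^{-v})$. For each pair $c\ne j$, maintain a score $F:X\to\mathbb R$, initially $0$, and define
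$$\Phi=\mathbb E[\mathbb 1_c\ln(1+e^{-F})+\mathbb 1_j\ln(1+e^{F})],\qquad W=\mathbb E[\mathbb 1_cS(-F)+\mathbb 1_jS(F)].$$
By (1), the functions $\varphi_\pm=\sigma\big(u_c(y)S(-F)\pm u_j(y)S(F)\big)$ are valid queries, and $\mathrm{STAT}(\varphi_+)/\sigma$ estimates $W$ to within $\beta/4$.

Stop if the estimate is at most $3\beta/4$. Then $W\le\beta$, so the sign of $F$ errs on mass at most $2\beta$ of these two classes.

Otherwise $W\ge\beta/2$. Since $\mathbb E[P_{cj}\varphi_-]\ge\sigma\gamma W$, the hypothesis $g=\mathrm{WEAK}(\varphi_-)$ has $\mathbb E[g\varphi_-]/\sigma\ge\gamma\beta/4$. The logistic loss has second derivative at most $\frac14$, so the update $F\leftarrow F+\gamma\beta g$ lowers $\Phi$ by at least $(\gamma\beta)^2/8$. Hence each pair needs at most $8/(\gamma\beta)^2$ updates.

Output the row of $H$ whose class wins the most pairwise comparisons. That class is wrong with probability at most $K^2\beta$, so the error is at most $2K^2\beta=\varepsilon$. ∎

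### C.5 Proof of Theorem 4

Let $n=K/2$. Let $s$ be the largest power of two with $2^{-5s}\ge\gamma$, and put $r=s/2048$. Choose $\gamma_0$ small enough that $r\ge64$. The hypotheses give
$$s>\tfrac1{10}\log_2\tfrac1\gamma,\qquad s\le\tfrac12\sqrt n,\qquad s\mid n .$$

*Step 1 (the channel).* Take the $n\times n$ block-diagonal matrix whose blocks are $s\times s$ Hadamard matrices, and permute its columns uniformly at random. Call the result $M$, so that $M^\top M=MM^\top=sI_n$. The supports of its rows form a random partition of $[n]$ into *blocks* of size $s$.

Classes are pairs $(i,\alpha)$ and labels are pairs $(\ell,\beta)$, both in $[n]\times\{\pm1\}$. Define
$$H_{(i,\alpha),(\ell,\beta)}=\tfrac14\mathbb 1[\ell=i]+\tfrac1{4n}(1+\alpha\beta M_{i\ell}).$$
This matrix is doubly stochastic. On vectors that are even in the sign it acts as $\frac12I_n+\frac1{2n}\mathbf 1\mathbf 1^\top$. On odd vectors it acts as $M/K$. Its least singular value is therefore $\sqrt s/K\ge1/K$, and $HH^\top$ does not depend on the permutation.

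*Step 2 (the classes).* Let $x=(z,\omega)$ be uniform on $X=\{\pm1\}^n\times[N]$, where $N$ is chosen below. For $c=(i,\alpha)$, put
$$\lambda_c(z)=\frac{4\alpha}s(Mz)_i .$$
Let $\tilde\lambda_c(z)$ be $\alpha$ times the function of Lemma 7(a), evaluated at the $s$ signs $M_{i\ell}z_\ell$ of the block of row $i$. Then $\tilde\lambda_c\equiv_r\lambda_c$, $|\tilde\lambda_c|\le\frac12$ and $\sum_c\tilde\lambda_c=0$.

Draw $f(x)$ independently for each $x\in X$, choosing class $c$ with probability $(1+\tilde\lambda_c(z))/K$. The key identity follows from $M^\top M=sI_n$:
$$\frac1K\sum_c(1+\lambda_c(z))\,h_c=m^0(z),\qquad m^0_{(\ell,\beta)}(z):=\frac1K\Big(1+\frac2n\beta z_\ell\Big). \tag{7}$$
The probability vector $m^0(z)$ does not depend on the permutation.

*Step 3 (the separators).* Fix $c\neq j$. Let $V$ be the union of the blocks of their rows, so $|V|\le2s$. There is a point of $\{\pm1\}^V$ at which $\lambda_j=-4$ and $\lambda_c\ge0$. To find it, first set the block of $j$ so that $\lambda_j=-4$. Then:

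- If $c$ has the same row, it has the opposite sign and $\lambda_c=4$.
- If $c$ has a different row on the same block, orthogonality gives $\lambda_c=0$.
- If $c$ has a different block, set that block so that $\lambda_c=4$.

Let $\chi(z)$ indicate the Hamming ball of radius $r$ around this point in $\{\pm1\}^V$. Within the ball, $\lambda_c$ and $\lambda_j$ move by at most $8r/s\le\frac12$. So there $1+\lambda_c\ge\frac12$ and $1+\lambda_j\le-\frac52$.

Take $\zeta$ from Lemma 7(b) for this ball, and put $\eta=16^{-s}/4$, so that $|\eta\zeta|\le\frac14$. For every class $l$, define
$$T_l:=\chi\,(1+\lambda_l)+\eta(1-\zeta)\big(\mathbb 1[l=c]-\mathbb 1[l=j]\big).$$
Checking on and off the ball gives $T_c\ge\eta$ and $T_j\le-\eta$ everywhere. Also $|T_l|\le6$ for all $l$. Hence
$$P_{cj}(x):=\frac{T_{f(x)}(z)}{12\,(1+\tilde\lambda_{f(x)}(z))}$$
takes values in $[-1,1]$ and separates $c$ from $j$ with margin $\eta/18\ge2^{-5s}\ge\gamma$. Let $\mathcal F=\{\pm P_{cj}:c\ne j\}$.

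*Step 4 (one query).* Fix a query $\varphi$ that is independent of $M$ and $f$. Put
$$\bar\varphi(x)=\langle m^0(z),\varphi(x,\cdot)\rangle,\qquad\Phi_y(z)=\mathbb E_\omega\,\varphi(z,\omega,y).$$
Let $\mathcal T$ be the family of subsets of $[n]$ that have more than $r$ elements and lie in a union of two blocks. In terms of Fourier coefficients, define
$$\mathcal L(\varphi):=\sum_y\sum_{S\in\mathcal T}\widehat{\Phi_y}(S)^2 .$$
A fixed set with more than $r$ elements belongs to $\mathcal T$ with probability at most $n^2(2s/n)^{r+1}\le K^{2-r/4}$. By Parseval, $\mathbb E_M\mathcal L(\varphi)\le K^{3-r/4}$. Therefore
$$\mathbb P_M\big(5\sqrt{\mathcal L(\varphi)}>\tau/4\big)\le400K^{3-r/4}/\tau^2. \tag{8}$$

Now fix $M$ and average over $f$. By (7),
$$\mathbb E_f\,\mathbb E[\varphi]=\mathbb E\bar\varphi+\frac1K\sum_l\mathbb E\big[(\tilde\lambda_l-\lambda_l)\langle h_l,\Phi\rangle\big],$$
$$\mathbb E_f\,\mathbb E[P_{cj}\varphi]=\frac1{12}\mathbb E[\chi\bar\varphi]+\frac1{12K}\mathbb E\big[\eta(1-\zeta)\langle h_c-h_j,\Phi\rangle\big].$$
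The functions $\tilde\lambda_l-\lambda_l$ and $\eta(1-\zeta)$ are bounded by $5$ and have Fourier support in $\mathcal T$. By Cauchy–Schwarz, the last term in each display is at most $5\sqrt{\mathcal L(\varphi)}$ in absolute value.

Given $M$, each of $\mathbb E[\varphi]$ and $\mathbb E[P_{cj}\varphi]$ is an average of $|X|$ independent variables in $[-1,1]$. By Chebyshev's inequality, all of them lie within $\tau/4$ of their means, except with probability $16(K^2+1)/(\tau^2N)$. Outside this event and the event in (8),
$$|\mathbb E\varphi-\mathbb E\bar\varphi|\le\tau/2,\qquad\sup_{P\in\mathcal F}\mathbb E[P\varphi]\le\mathbb E|\bar\varphi|+\tau/2. \tag{9}$$

*Step 5 (the oracles).* Define the *reference answers*
$$\mathrm{STAT}(\varphi)=\mathbb E\bar\varphi,\qquad\mathrm{WEAK}(\varphi)=\operatorname{sign}\bar\varphi .$$
They depend on neither $M$ nor $f$. The first is valid whenever (9) holds for $\varphi$. The second is valid whenever (9) holds for both $\varphi$ and $\varphi\operatorname{sign}\bar\varphi$, because then $\mathbb E[\varphi\operatorname{sign}\bar\varphi]\ge\mathbb E|\bar\varphi|-\tau/2$. Our oracles return the reference answer when it is valid, and any valid answer otherwise.

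Fix the booster's coins and run it on the reference answers. This yields at most $Q$ queries and an output $m$, all independent of $M$ and $f$. Choose $c_0$ so that $Q/\tau^2\le K^{r/8}$. Apply Step 4 to the at most $2Q$ functions involved. The events in (8) have total probability at most $800K^{3-r/8}\le0.05$. The Chebyshev events have total probability at most $0.02$ once $N$ is large in terms of $Q,\tau,K$. Outside these events the real run equals the reference run.

*Step 6 (the error).* Every row of $H$ has two entries that are at least $\frac14$, so $\|h_c\|_2^2\ge\frac18$. Each class has probability at most $3/(2K)$ at each $x$, and $H$ is doubly stochastic. Hence $\|\mathbb E_fh_{f(x)}\|_2^2\le9/(4K)$. For the fixed reference output $m$,
$$\mathbb E_f\operatorname{err}(m)\ge\frac18-\frac9{4K}\ge\frac19 .$$
The error is again an average of $|X|$ bounded independent variables. For large $N$ it is below $\frac1{10}$ with probability at most $0.02$.

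The booster thus fails with probability at least $0.9$ over $M$, $f$ and its coins. Some fixed pair $(M,f)$ does at least as well against it. The distribution of $x$ and the matrix $HH^\top$ are the same for all pairs, so revealing them changes nothing. ∎

### C.6 Proof of Corollary 5

*From a predictor to a classifier.* Let $B=\lceil(2L/\varepsilon)\ln(20L)\rceil$ and $\varepsilon'=\sigma^2/(320B)$. Replacing $\varepsilon$ by $\varepsilon'$ changes $\Lambda$ by a constant factor.

Suppose $\operatorname{err}(m)\le\varepsilon'$. Call $x$ *good* if $\|m(x)-h_{f(x)}\|_2\le\sigma/4$. By Markov's inequality, $x$ is bad with probability at most $1/(20B)$. Predictions at two good points are within $\sigma/2$ if the classes agree, and more than $0.9\sigma$ apart if they differ.

Draw $B$ fresh instances. With probability at least $0.9$, all are good and every class of mass at least $\varepsilon/(2L)$ appears. Keep a maximal subset whose predictions are pairwise more than $\sigma/2$ apart. It contains exactly one representative of each class that appeared. Assign each $x$ to the representative with the nearest prediction. The error is at most $\varepsilon/2+1/(20B)\le\varepsilon$.

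It remains to obtain $\operatorname{err}(m)\le\varepsilon'$ with probability at least $0.9$.

*(i)* Use Corollary 2 with $\mathcal F=\{x\mapsto\langle v,x\rangle:\|v\|_2\le1\}$. To implement $\mathrm{WEAK}(\varphi)$, estimate the vector $\mathbb E[x\varphi]$ to Euclidean error $\tau/2$ and return the unit vector in the estimated direction. Its correlation is at least $\|\mathbb E[x\varphi]\|_2-\tau$. Since $\|x\varphi\|_2\le1$, Chebyshev's inequality shows that $O(Q/\tau^2)$ fresh samples per call make all $Q$ calls to both oracles valid with probability $0.9$. This sample size does not depend on $d$.

*(ii)* Let $\theta=(\sigma\varepsilon')^2/(9L^3)$ and $\bar x=x/\|x\|_2$. We may assume that ties in the argmax are broken by index, so classes of positive mass have distinct weight vectors. For $c\ne j$, let $v$ be the unit vector along $w_c-w_j$, and put $P=\langle v,\bar x\rangle$. Then $P\ge0$ on class $c$ and $P\le0$ on class $j$.

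An isotropic log-concave density on $\mathbb R$ is at most $1$ (Lovász and Vempala, 2007). So for every $R>0$ and $\gamma>0$,
$$\mathbb P(|P|<\gamma)\le\mathbb P(|\langle v,x\rangle|<\gamma R)+\mathbb P(\|x\|_2>R)\le2\gamma R+d/R^2 .$$
With $R=\sqrt{4d/\theta}$ and $\gamma=\theta/(8R)$, the right side is $\theta/2$.

Put
$$\theta'=\theta\gamma^4/2,\qquad k=k(\theta',\theta'/2),\qquad\delta=\theta'^{\,k}L^{-(k+1)/2}d^{-(k+2)}.$$
Let $\mathcal F$ consist of all monomials in $\bar x$ of degree at most $2k+3$ and their negatives. Run the procedure of C.3 with $\tau=\delta/4$, implementing $\mathrm{WEAK}$ by enumerating $\mathcal F$ on fresh samples. That procedure returns a $(k,\delta)$-calibrated predictor without any separation assumption.

Apply Lemma 6, with parameters $(\theta',\theta'/2)$, to
$$a=P^2\sigma q_c,\qquad b=P^2\sigma q_j,\qquad I=P^2\sigma\mathbb 1_c,\qquad J=P^2\sigma\mathbb 1_j .$$
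If $a\ge\theta'^2/2$ then $|P|\ge\theta'/2$, as the lemma requires. Each expectation in its hypothesis has the form in Theorem 1(i), with $G$ a power of $P$ of degree at most $2k+3$. Such a power has coefficient $\ell_1$-norm at most $d^{k+2}$ in $\bar x$, so each expectation is at most $\theta'^{\,k}$ in absolute value.

The lemma gives $\sigma^2\,\mathbb E[P^4|q_cq_j|]\le\theta'$. Therefore
$$\sigma^2\,\mathbb E|q_cq_j|\le\theta'/\gamma^4+\mathbb P(|P|<\gamma)\le\theta .$$
This is (6), and the rest of C.2 gives $\operatorname{err}(m)\le\varepsilon'$. Finally, $\log\frac1{\theta'}=O(\log\frac{2dL}{\sigma\varepsilon})$ and $k=O(\log^2\frac{2dL}{\sigma\varepsilon})$. The sample size and time are thus $\exp(O(\log^3\frac{2dL}{\sigma\varepsilon}))$. ∎
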